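\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ot}{\widetilde O}
\newcommand{\En}{\mathcal E}
\newcommand{\Gb}{\overline\Gamma}
\newcommand{\eps}{\varepsilon}

\title{Topological Chaos and Persistent Sawtooth Oscillations in Infinite Networks of Stochastic Neurons with Slowly Recovering Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks of stochastic spiking neurons with dynamic gains hover around their critical point, showing sawtooth oscillations and large bursts. The usual explanation is that finite-size noise excites a stable focus, so that an infinite network would be at rest. Here we study the exact infinite-size limit of the fully connected network with the one-parameter gain rule of Costa, Brochini and Kinouchi, without leakage, input or threshold. We assume that the recovery time $\tau$ is large and that the network starts near criticality, with small positive activity and with gains in a fixed compact subset of $(0,\infty)$. This includes equal gains placed at the mean-field fixed point. We prove that the average gain develops permanent sawtooth oscillations of peak amplitude $(1+o(1))\sqrt{\log\tau/\tau}$. We also prove that the macroscopic dynamics is topologically chaotic. By a choice of the initial activity alone, burst counts in successive cycles of length about $\tau\log\tau$ can be prescribed independently, up to polylogarithmic errors, over a range of size $\tau^{1/4-o(1)}$. The activity has topological entropy at least $(1/4-o(1))/\tau$ per time step.
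\end{abstract}

\section{Introduction}

The observation of neuronal avalanches \cite{BP} suggests that cortical tissue operates near a transition between silence and sustained activity. To explain how a network finds this transition, one lets its excitability fall with each spike and recover slowly. The adapting variables can be synapses \cite{LHG} or neuronal gains \cite{Brochini}. In simulations, such networks keep crossing the critical point: the excitability climbs slowly and is then knocked down by a burst. This behavior is known as self-organized quasi-criticality \cite{Bonachela}.

Costa, Brochini and Kinouchi \cite{CBK} introduced a minimal model of this kind, whose gain rule has a single parameter, the recovery time $\tau$. Their mean-field calculation gives the fixed point $\Gamma^*=1/(1-2/\tau)$, $\rho^*=1/\tau$ for the gain and the activity. Their simulations show oscillations around it, accompanied by Dragon-king avalanches. They left open whether the oscillations belong to the infinite network, through an instability at small $\tau$, or are driven by finite-size fluctuations.

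Kinouchi \emph{et al.} \cite{K19} then showed that the fixed point is a stable focus of a two-dimensional mean-field map, and attributed the irregular sawtooth to demographic noise. They conjectured that this picture holds for the whole class of adaptive models; see also the review \cite{KPC}. The map, however, ignores the correlation between the gain of a neuron and its own spikes, so it is not the limit of the network as its size $N$ grows. For integrate-and-fire neurons with short-term synaptic plasticity, the stability of stationary states of the exact limit has recently been studied in \cite{CLS}.

Here we analyze the exact limit of the model of \cite{CBK}, for large fixed $\tau$, from near-critical initial states whose gains are bounded away from zero and infinity. First, we prove that sawtooth oscillations and system-size bursts persist forever without finite-size noise, and we compute their amplitude and period. Then we prove that the infinite network has positive topological entropy. For these initial states, neither of the two scenarios in \cite{CBK} describes what happens.

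The mechanism is as follows. The neurons form generations, labeled by their numbers of spikes. About every $\tau\log\tau$ steps, the generation that carries the activity is exhausted and the next one takes over. This handover is abrupt and launches a train of nonlinear oscillations. The energy of the train depends weakly on the final phase of the previous train, while its own final phase depends strongly on its energy. Together, the two effects stretch and fold the state space by a factor of about $\tau^{1/4}$.

\section{The model}

We use the fully connected network of \cite{CBK} with zero leakage, input and threshold. The uniform synaptic weight is absorbed in the gains, so the critical gain is $1$. Let $X_i[t]\in\{0,1\}$ indicate a spike of neuron $i$, and let $\Gamma_i[t]$ be its gain. Their averages over $i=1,\dots,N$ are $\rho[t]$ and $\Gamma[t]$. Given the past, the neurons are updated independently:
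\begin{align}
\Gamma_i[t+1]&=\Big(1+\frac1\tau-X_i[t]\Big)\Gamma_i[t]=\lambda q^{-X_i[t]}\,\Gamma_i[t],
&&\lambda=1+\frac1\tau,\quad q=1+\tau,\label{gain}\\
\Prob(X_i[t+1]=1\mid\text{past})&=(1-X_i[t])\,\Phi\big(\Gamma_i[t+1]\rho[t]\big),
&&\Phi(v)=\frac v{1+v}.\label{fire}
\end{align}
Using $\Gamma_i[t]$ in Eq.~\eqref{fire} would only rescale the weight by $\lambda$. The rule used to restart a silent network will play no role.

The neurons start independently. The initial gain of a neuron is $\Gb_0x$, where $x$ has a law $\nu$ with mean one and moments $\nu_j$. Independently of $x$, it fires at time $0$ with probability $\rho_0$. We fix $A\ge2$ and assume throughout that
\begin{equation}\label{init}
\operatorname{supp}\nu\subset[1/A,A],\qquad |\Gb_0-1|\le\tau^{-1/2},\qquad \tau^{-A}\le\rho_0\le A/\tau .
\end{equation}
One allowed choice is $\Gamma_i[0]=\Gamma^*$ for all $i$, with $\rho_0=\rho^*$.

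We write
\[
\eps=\log\lambda,\qquad h=\sqrt\eps\sim\tau^{-1/2},\qquad \Lambda=\log\tau,\qquad T=\frac{\log q}{\eps}\sim\tau\Lambda .
\]
Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $A$. The notation $\Ot(b)$ means $O(\Lambda^Cb)$. All estimates are for sufficiently large $\tau$, and are uniform in the initial data and in the cycle number $k$ defined below.

\section{Mean-field calculations}

The \emph{infinite network} is the single-neuron chain $(\Gamma_t,X_t)$ obtained from Eqs.~\eqref{gain}--\eqref{fire} by replacing $\rho[t]$ with $\rho_t=\Prob(X_t=1)$. Put $\Gb_t=\Ex\Gamma_t$. At any fixed time the gains are bounded, $\rho_t>0$, and the firing probability is Lipschitz in the activity. The law of large numbers and induction on $t$ therefore give
\begin{equation}\label{lln}
\rho[t]\to\rho_t,\qquad \Gamma[t]\to\Gb_t\qquad\text{in probability as }N\to\infty .
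\end{equation}
No closure assumption is involved.

For $t\ge1$ let $Q_t=\{X_{t-1}=X_t=0\}$, and define
\[
M_j(t)=\Ex[\Gamma_t^j;Q_t],\qquad m_t=M_1(t),\qquad a_j(t)=\rho_{t-1}M_{j+1}(t)/M_j(t).
\]
Since $\Phi(v)=v(1-\Phi(v))$, we have $\Ex[\Gamma_t^jX_t]=\rho_{t-1}M_{j+1}(t)$. Taking $j=0$, and then computing $\Ex[\Gamma_{t+1}^j(1-X_t)]$ in two ways, we get
\begin{equation}\label{exact}
\rho_t=m_t\rho_{t-1},\qquad
M_j(t+1)\big(1+a_j(t+1)\big)=\lambda^j\big(M_j(t)+\Ex[\Gamma_t^jX_{t-1}]\big).
\end{equation}
Thus $m_t$ is the branching ratio. We describe the oscillations by
\[
p_t=\frac{\log m_t}{h},\qquad y_t=\log\frac{a_1(t)}{\eps},\qquad P_t=p_t+h+\frac h2(e^{y_t}-1),
\]
and measure their size by the energy
\[
\En(P,y)=\tfrac12P^2+e^y-1-y .
\]

The \emph{generation} $n_t$ of a neuron is its number of spikes before time $t$. By Eq.~\eqref{gain},
\begin{equation}\label{lattice}
\Gamma_t=\Gb_0\,x\,\lambda^tq^{-n_t}.
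\end{equation}
Let $s_1=\sqrt{6\log\Lambda}$ and $t_0=1$. For $k\ge1$, let $t_k$ be the first time at which $\Gb_0\lambda^tq^{-k}\ge e^{hs_1}$. These times do not depend on $\rho_0$, and $t_k=kT+o(\tau)$. We call $[t_k,t_{k+1}]$ \emph{cycle} $k$, and put $E_k=\En(P_{t_k},y_{t_k})$.

When studying cycle $k$ we use the notation
\[
G_t=\Gb_0\lambda^tq^{-k},\qquad g_t=\frac{G_t}q,\qquad s=\frac{\log g_t}{h},\qquad
u_t=G_t\rho_{t-1},\qquad R_t=\sum_{v=1}^tu_v .
\]
Generations $k$ and $k+1$ have gains $xG_t$ and $xg_t$. The rescaled time $s$ advances by $h$ per step. It starts at a value $s_{\rm in}\in[s_-,s_-+Cs_1]$, where $s_-=-2-(\log q)/h$, and ends in $[s_1,s_1+h)$. In particular $h=\Ot(1/(1+|s|))$, a fact we use often.

We say that cycle $k$ has a \emph{good start} if
\begin{equation}\label{good}
R_{t_k}\le h,\qquad \Ex\big[q^{4(k-n_{t_k-1})};\,n_{t_k-1}<k\big]\le\tau^{-20},\qquad E_k\le\Lambda^2 .
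\end{equation}
Cycle $0$ has a good start. Indeed $M_j(1)=\nu_jG_1^j(1+O(\rho_0))$, so
\begin{equation}\label{first}
P_1=h^{-1}\log\Gb_0+O(h),\qquad y_1=\log(\nu_2\tau\rho_0)+O(h).
\end{equation}

The next lemma says that only two generations matter in a cycle. It uses the provisional bounds
\begin{equation}\label{H}
m_t\le2,\qquad u_t\le\frac{\Lambda^5h}{1+|s|}.
\end{equation}
They hold at $t_k$ after a good start, because $E_k\le\Lambda^2$ and $M_2\ge M_1^2$. We will show that they persist. Put $H_j(R)=\int x^je^{-xR}\,\nu(dx)$.

\begin{lemma}\label{moments}
Suppose that cycle $k$ has a good start and that \eqref{H} holds, up to constant factors, from $t_k$ to some $t\le t_{k+1}$. Then $R_t=\Ot(1)$, $\rho_{t-1}=\Ot(\eps)$ and, for $j=1,2,3$,
\begin{align}
M_j(t)&=\big(1+\Ot(h)\big)G_t^jH_j(R_t)+g_t^j\big(\nu_j+\Ot(\eps)\big),\label{mom}\\
\Ex[\Gamma_t^jX_{t-1}]&=\Ot\big(h^3/(1+|s|)\big).\label{influx}
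\end{align}
\end{lemma}

\begin{proof}
Summing \eqref{H} gives $R_t=\Ot(1)$ and $\sum_{t_k<v\le t}u_v^2=\Ot(h)$. If $|s|\ge1/h$, then $u_t=\Ot(\eps)$ and $G_t\ge1/2$. Otherwise $G_t\ge q/e$. In both cases $\rho_{t-1}=u_t/G_t=\Ot(\eps)$, and hence $\rho_t=\Ot(\eps)$.

The neurons with $n_{t_k-1}<k$ have total probability at most $\tau^{-20}$. Since generations never decrease and $G_t\le2q$, they contribute $O(\tau^{-17})$ to each of the moments considered. This is smaller than all the stated errors, so we disregard them.

Given $x$, a neuron of generation $k$ fires at a time $v\ge1$ with probability at most $xu_v$. The probability of more than $k$ spikes up to and including $t_k$ is therefore $O(h)$; for $k=0$ we also use $\rho_0\le h$. A neuron of generation $k$ that is silent at $t_k$ stays silent through $t$ with probability
\[
\prod_{t_k<v\le t}(1+xu_v)^{-1}=e^{-xR_t}\big(1+\Ot(h)\big).
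\]
This gives the first term of \eqref{mom}.

In the same way $\Prob(n_t\ge k+2)\le AR_t/q=\Ot(\eps)$. Also $\Prob(Q_t^c)=\Ot(\eps)$. The generations after $k$ thus contribute $g_t^j(\nu_j+O(H_j(R_t))+\Ot(\eps))$. The term $g_t^jH_j=q^{-j}G_t^jH_j$ is absorbed in the first term of \eqref{mom}. Finally, a neuron that fired at $t-1$ has gain at most $Ag_t$ at time $t$, and $g_t\rho_{t-1}=u_t/q$. This proves \eqref{influx}.
\end{proof}

\section{Results}

\subsection{Oscillations and chaos in the infinite network}

A \emph{burst} is a local maximum of the activity, that is, a time $t$ with $\rho_{t-1}\le\rho_t>\rho_{t+1}$. Let $B_k$ be the number of bursts in $[t_k,t_k+T/2]$.

\begin{theorem}[Persistent oscillations]\label{saw}
Consider the infinite network under assumption \eqref{init}. As $\tau\to\infty$, the following statements hold uniformly over all cycles $k\ge1$.
\begin{enumerate}
\item[(a)] The maximum and the minimum of $\Gb_t$ over cycle $k$ are $1\pm(1+o(1))\sqrt{\Lambda/\tau}$.
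\item[(b)] $B_k\asymp\sqrt{\tau\Lambda}$.
\item[(c)] The first $\lfloor\tau^{1/4}\rfloor$ bursts of the cycle have height $(1+o(1))\Lambda/(2\nu_2\tau)$ and are $(2+o(1))\sqrt{\tau\Lambda}$ steps apart. Between two consecutive ones, the activity falls to $\tau^{-3/2+o(1)}$, the extremes of $\Gb_t$ are as in (a), and the number of spikes per neuron is $(2+o(1))\nu_2^{-1}\sqrt{\Lambda/\tau}$.
\end{enumerate}
\end{theorem}

The average gain grows by at most a factor $\lambda$ per step. Its rise therefore occupies all but a fraction $o(1)$ of each period in (c), so the waveform is a sawtooth.

For fixed $\tau,\nu,\Gb_0$, let $\mathcal N(t,\delta)$ be the largest number of activities $\rho_0$ allowed by \eqref{init} whose sequences $(\rho_0,\dots,\rho_t)$ are pairwise at least $\delta$ apart in the maximum norm. Following Bowen \cite{Bowen}, we define the topological entropy of the activity by
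\[
\mathsf h_{\rm top}=\lim_{\delta\downarrow0}\ \limsup_{t\to\infty}\ t^{-1}\log\mathcal N(t,\delta).
\]

\begin{theorem}[Chaos]\label{chaos}
There are $C$ and $\tau_0$, depending only on $A$, with the following property. Let $\tau\ge\tau_0$, and let $\nu$ and $\Gb_0$ satisfy \eqref{init}. There is an interval $\mathcal B$ of length at least $\tau^{1/4}\Lambda^{-C}$ such that, for every sequence $b_1,b_2,\dots$ in $\mathcal B$, every interval
\[
\big[\rho,\ \rho(1+\tau^{-1/2}\Lambda^C)\big]\subset\big[\tau^{-A},\ 1/(\tau\Lambda)\big]
\]
contains an initial activity $\rho_0$ for which the infinite network satisfies
\[
|B_k-b_k|\le\Lambda^C\qquad\text{for all }k\ge1 .
\]
Moreover, $\mathsf h_{\rm top}\ge(1/4-o(1))/\tau$.
\end{theorem}

For the proofs we split a cycle with a good start into two parts. The \emph{slow stage} lasts until the first step with $s\ge-s_0$, where $s_0\ge4$ is a constant chosen below. The rest of the cycle is the \emph{handover}.

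\subsection{The slow stage: reduction to a damped oscillator}

In the slow stage we add to \eqref{H} the provisional bounds
\begin{equation}\label{H2}
\En(P_t,y_t)\le\Lambda^3,\qquad |P_t|\le|s|/2 .
\end{equation}
We derive our estimates up to and including the first step at which \eqref{H} or \eqref{H2} fails. This is legitimate. By \eqref{exact}, one step preserves \eqref{H} up to a constant factor. Then \eqref{mom} and \eqref{exact} show that $y$ and $P$ move by only $\Ot(h)$. After Lemma~\ref{avg} we will see that no failure occurs.

Define a function $\beta$ on $\mathbb R$ by
\[
\beta(\log H_1(R))=\frac{H_1(R)H_3(R)}{H_2(R)^2}=\frac{d\log H_2}{d\log H_1}.
\]
By Cauchy--Schwarz, $\beta\ge1$. All ratios $H_{j+1}/H_j$ lie in $[1/A,A]$, so $\beta$, $\beta'$ and $\beta''$ are bounded. For $s<0$ put
\[
\gamma(s)=\frac{h}{1-e^{hs}}\,\beta\Big(\log\frac{e^{-hs}-1}{q}\Big)-h,\qquad
D(s)=\exp\Big(-\int_{s_-}^s\gamma\Big),\qquad \zeta(s)=h+\frac1{|s|}.
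\]
Then, with $s\ge s_-$ in the last estimate,
\begin{equation}\label{gam}
0\le\gamma\le C\zeta,\qquad|\gamma'|\le C\zeta^2,\qquad|\gamma''|\le C\zeta^3,\qquad D(s)\asymp\min(1,h|s|).
\end{equation}
The first three bounds follow by differentiation, because $h/(1-e^{hs})\asymp\zeta$. For the last, define $R(s)$ by $qH_1(R(s))=e^{-hs}-1$. Then $\gamma=-\frac d{ds}\log\big(e^{hs}H_2(R(s))\big)$, and $qe^{hs}H_2(R(s))\asymp1-e^{hs}$.

\begin{lemma}\label{ode}
In the slow stage, $u_t\le Ch\zeta e^{y_t}$. The points $(P_t,y_t)$ lie on a piecewise $C^1$ path, parametrized by $s$ and continuous in $\rho_0$, that satisfies
\begin{equation}\label{osc}
P'=1-e^y+\mathsf e_1,\qquad y'=P-\gamma(s-P)e^y+\mathsf e_2,\qquad |\mathsf e|=\Ot(h/|s|).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{H2}, $m-g=e^{hp}-e^{hs}\ge c\min(1,h|s|)\ge ch$. Equation~\eqref{mom}, first for $j=1$ and then for $j=2,3$, gives
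\begin{equation}\label{dom}
GH_1(R)=(m-g)\big(1+\Ot(h)\big),\qquad M_j=G^jH_j(R)\big(1+\Ot(h)\big)\quad(j=2,3).
\end{equation}
Hence $\eps e^y\asymp u(m-g)$, which proves the bound on $u$. Also $qH_1(R)=(e^{h(p-s)}-1)(1+\Ot(h))$, so
\[
h\Big(\frac{a_2}{a_1}-1\Big)=h\Big(\frac{M_1M_3}{M_2^2}-1\Big)=\gamma(s-p)+\Ot(h/|s|).
\]
In particular $a_1=\Ot(h^2)$ and $a_2=\Ot(h/|s|)$.

Take logarithms in \eqref{exact} for $j=1,2$, and use \eqref{influx} and $M_2\ge m^2$. Up to errors $\Ot(h^2/|s|)$,
\begin{align}
p_{t+1}-p_t&=h(1-e^{y_{t+1}}),\label{pstep}\\
y_{t+1}-y_t&=hp_t+\eps-a_2(t+1)+a_1(t+1)=h(p_t+h)-h\gamma(s-P_t)e^{y_t}.\notag
\end{align}
In terms of $(P,y)=(P_t,y_t)$, and with errors of the same order, this reads
\begin{align*}
P_{t+1}-P_t&=h(1-e^y)-\tfrac12h^2Pe^y,\\
y_{t+1}-y_t&=hP+\tfrac12h^2(1-e^y)-h\gamma(s-P)e^y .
\end{align*}
By Taylor's formula and \eqref{gam}, the flow of \eqref{osc} with $\mathsf e=0$ has the same expansion over a time $h$. Follow this flow from each point, and add a correction linear in $s$ to reach the next point. The resulting path has the stated properties.
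\end{proof}

\subsection{The slow stage: amplitude and phase}

Without damping and forcing, Eq.~\eqref{osc} is the Toda oscillator, which conserves $\En$. Let $\Pi(E)$ be its period at energy $E$, and let $J(E)$ be its action, that is, the area enclosed by the orbit. Let $\Omega=1/\Pi$, regarded as a function of $J$. The Appendix introduces polar coordinates $(\alpha,\varphi)$ with $\En=\alpha^2/2$, and proves the facts about them that we use.

By the end of the slow stage the oscillation is very small, so its center must be located accurately. Put $\omega(s)=s^{-2}+h^2\Lambda$. Suppose that $(\bar P,\bar y)$ is a path with $\bar P=O(\zeta)$ and $\bar y=O(\omega)$, and that it and $(P,y)$ both solve the equations in \eqref{osc}, each with its own forcing. While $|P|\le 2|s|/3$, the bounds \eqref{gam} show that the difference $(\xi,\eta)=(P-\bar P,y-\bar y)$ obeys
\begin{equation}\label{dev}
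\begin{aligned}
\xi'&=1-e^\eta+O(\mathsf Q\alpha\omega+|\mathsf e|),\\
\eta'&=\xi-\gamma(s)(e^\eta-1)+O(\mathsf Q\alpha\omega+|\mathsf e|).
\end{aligned}
\end{equation}
Here $\mathsf e$ is the difference of the forcings, $\alpha$ is the amplitude of $(\xi,\eta)$, and $\mathsf Q$ denotes a factor $(1+\alpha)^C$.

The path $(\gamma(s),-\gamma'(s))$ solves these equations with forcing $O(\zeta^3)$. Let $(P^*,y^*)$ be the solution with zero forcing that agrees with it at $s_-$. By \eqref{dev} and $\gamma\ge0$, the amplitude of their difference satisfies $\alpha'\le C(\omega\alpha+\zeta^3)$ while $\alpha\le1$. Since $\int_{s_-}^{-s_0}\omega\le1$ and $\int_{s_-}^s\zeta^3\le C\omega(s)$, Gronwall's inequality gives
\[
P^*=O(\zeta),\qquad y^*=O(\omega).
\]
We fix $s_0$ so large that this argument applies throughout the slow stage and gives $|(P^*,y^*)|\le1/2$. This reference solution depends on $\tau$ and $\nu$, but not on $k$ or $\rho_0$.

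From now on $(\xi,\eta)$ is the difference between the path of Lemma~\ref{ode} and $(P^*,y^*)$. Its polar coordinates are $\alpha(s),\varphi(s)$, and its action is $J_s$. Define
\[
\Psi_s(E)=\int_{s_-}^s\Omega\big(J(E)D(v)\big)\,dv .
\]

\begin{lemma}\label{avg}
In the slow stage, $J_s\le C(1+J(E_k))D(s)$. If $E_k\ge1$, then also
\begin{gather}
J_s\asymp J(E_k)D(s),\qquad J_s=J(E_k)D(s)\big(1+\Ot(1/|s|)\big),\label{action}\\
\varphi(s)-\varphi(s_{\rm in})=2\pi\Psi_s(E_k)+\Ot(1).\label{phase}
\end{gather}
\end{lemma}

\begin{proof}
Let $K=\Pi\,(e^\eta-1)^2/J$. The Appendix gives functions $U$ and $\Theta$ whose derivatives along the Toda flow are $K-1$ and $\Omega$. The functions $U$ and $\Theta-\varphi/2\pi$, and their first derivatives in $(\alpha,\varphi)$, are $O(\mathsf Q)$. Since $dJ/dE=\Pi$, Eq.~\eqref{dev} gives
\[
(\log J_s)'=-\gamma K+O\big(\mathsf Q(\omega+|\mathsf e|/\alpha)\big).
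\]
Using $|\gamma'|+\gamma^2\le C\omega$, we obtain
\begin{align}
\big(\log(J_s/D)+\gamma U\big)'&=O\big(\mathsf Q(\omega+|\mathsf e|/\alpha)\big),\label{av1}\\
\Theta'&=\Omega(J_s)+O\big(\mathsf Q(\zeta+|\mathsf e|/\alpha)\big).\label{av2}
\end{align}

Suppose that $E_k\ge1$. The ratio $J_s/(J(E_k)D(s))$ starts at $1+\Ot(h)$. While it stays in $[1/\Lambda,\Lambda]$, we have $\alpha\ge c\sqrt{D/\Lambda}$ and $\mathsf Q=\Ot(1)$. For $|s|\le h^{-1/2}$ we even have $\alpha=o(1)$ and $\mathsf Q=O(1)$. Consequently,
\[
\int_{s_{\rm in}}^s\frac{\mathsf Q|\mathsf e|}{\alpha}=\Ot\big(\sqrt{h/|s|}\big).
\]
This integral, $\int_{s_{\rm in}}^s\mathsf Q\omega$ and $\gamma U$ are each both $O(1)$ and $\Ot(1/|s|)$. By \eqref{av1}, the ratio never leaves $[1/\Lambda,\Lambda]$, and \eqref{action} holds.

It follows that $\Omega(J_s)=\Omega(J(E_k)D(s))+\Ot(1/|s|)$. Integrating \eqref{av2} proves \eqref{phase}. If $E_k<1$, we apply the same estimate of \eqref{av1} on each maximal interval where $J_s\ge D(s)$, and get $J_s\le CD(s)$.
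\end{proof}

Lemma~\ref{avg} gives $\En(P,y)\le C\Lambda^2$, and $|P|\le1$ when $|s|\le h^{-1/2}$. Hence $m=1+o(1)$, and Lemma~\ref{ode} gives $u\le C\Lambda^3h/|s|$. These bounds are strictly stronger than \eqref{H} and \eqref{H2}, which therefore hold throughout the slow stage. At its end,
\begin{equation}\label{small}
\alpha(-s_0)=\Ot(h^{1/2}),\qquad\text{and}\qquad\alpha(-s_0)\ge ch^{1/2}\ \text{ if }E_k\ge1 .
\end{equation}

We also need the dependence of the phase on the energy. By the Appendix, $-d\Omega/dJ=\Pi'/\Pi^3$ lies between $\Lambda^{-C}$ and $\Lambda^C$ at energies up to $\Lambda^2$. Since $D\ge c$ on $[s_-,s_-/2]$,
\begin{equation}\label{twist}
\Lambda^{-C}h^{-1}\le-\Psi_s'(E)\le\Lambda^Ch^{-1}\qquad(1\le E\le\Lambda^2,\quad s_-/2\le s\le-s_0).
\end{equation}

\subsection{The handover between generations}

\begin{lemma}\label{hand}
If cycle $k$ has a good start, then so does cycle $k+1$. During the handover, \eqref{H} holds and $p_t=O(s_1)$. There are numbers $E_*=\Lambda/2+O(1)$, $L\asymp1$ and $\varphi_*$, depending only on $\tau$, $\nu$ and $A$, such that
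\begin{equation}\label{return}
E_{k+1}=E_*+L\,\alpha(-s_0)\cos\big(\varphi(-s_0)-\varphi_*\big)+\Ot(h).
\end{equation}
\end{lemma}

\begin{proof}
\emph{New variables.} Define $R_*>0$ by $qH_1(R_*)=h$, and put
\[
F(r)=\frac qhH_1(R_*+r),\qquad r_t=R_t-R_*,\qquad z_t=\log\frac{u_t}h-\frac{s^2}2 .
\]
The function $F$ is the Laplace transform of a probability measure on $[1/A,A]$. At the first step of the handover, Eq.~\eqref{dom} gives
\begin{equation}\label{match}
P=-s_0+F(r)+\Ot(h),\qquad y=z+\tfrac12s_0^2+\log(-F'(r))+\Ot(h).
\end{equation}
Without their error terms, these relations define a diffeomorphism $(P,y)\mapsto(r,z)$ on the unit disk. It and its inverse have uniformly bounded $C^2$ norms.

Since $r_t$ increases, $F(r_t)$ stays bounded. While \eqref{H} holds, Eq.~\eqref{mom} gives $p_t=s+F(r_t)+\Ot(h)$. We also have the identities $r_{t+1}-r_t=u_{t+1}$ and $u_{t+1}=\lambda m_tu_t$. The linear interpolation of $(r_t,z_t)$ therefore solves
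\begin{equation}\label{inner}
r'=e^{z+s^2/2},\qquad z'=F(r),
\end{equation}
with forcing $\Ot(h)$.

\emph{Bounds for Eq.~\eqref{inner}.} Let $V(s)=\int_{-s_0}^se^{v^2/2}dv$. Consider either the interpolated path or an exact solution with bounded data at $-s_0$. Since $F>0$, we have $z\ge-C$, and hence $r\ge cV-C$. It follows that
\[
F(r)+|F'(r)|+|F''(r)|\le Ce^{-cV(s)} .
\]
Thus $z$ is also bounded above. This gives $u_t\le Ch\Lambda^3$ and $p_t=O(s_1)$, so \eqref{H} never fails. For an exact solution, $z$ has a limit $z_\infty$ as $s\to\infty$. Because $V(s_1)\ge c\Lambda^3/s_1$, we have $z_\infty-z(s_1)\le e^{-\Lambda^2}$.

The differences $\delta r,\delta z$ between two such paths, with forcings at most $\chi$, satisfy
\[
|\delta r(s)|\le|\delta r(-s_0)|+CV(s)\sup_{v\le s}|\delta z(v)|+2\chi(s+s_0),\qquad
|\delta z'|\le Ce^{-cV}|\delta r|+2\chi .
\]
The function $(1+V)^2e^{-cV}$ is integrable. Gronwall's inequality then shows that $z_{t_{k+1}}=z_\infty+\Ot(h)$. Here $z_\infty$ belongs to the exact solution whose initial data correspond to $(P,y)(-s_0)$ under the diffeomorphism above.

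The first variations of an exact solution satisfy the same inequalities with $\chi=0$. The second variations satisfy them with the extra terms $CV$ and $C(1+V)^2e^{-cV}$, respectively. So $z_\infty$ has a uniformly bounded $C^2$ norm as a function of the initial data.

Its gradient is also bounded away from zero. To see this, take the variation with $\delta r=0$ and $\delta z=1$ at a large constant time $s_2$. Then
\[
|\delta z(\infty)-1|\le C\int_{s_2}^\infty Ve^{-cV}\le\tfrac12 .
\]
The linearized equations have bounded coefficients on $[-s_0,s_2]$, so this variation comes from an initial variation of bounded size.

\emph{The next start.} At time $t_{k+1}$ we have $R\ge\Lambda^2$ and $R=\Ot(1)$. The corresponding quantity for cycle $k+1$ is $R/q\le h$.

Next let $Z_t=\Ex[q^{4(k+1-n_t)};n_t\le k]$. This is nonincreasing, and $Z_{t_k}\le2q^4$. A neuron with $n_t\le k$ either fires at $t$, or fires at $t+1$ with probability at least $\Phi(u_{t+1}/A)\ge u_{t+1}/(2A)$. A spike at least halves its weight in $Z$. Thus $Z_{t+2}\le(1-u_{t+1}/(4A))Z_t$. Multiplying over the times of the more favorable parity gives
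\[
Z_{t_{k+1}-1}\le2q^4e^{-c\Lambda^2}\le\tau^{-20}.
\]

\emph{The new energy.} At $t_{k+1}$ the first term of \eqref{mom} is negligible. Since $q\eps=1+O(\eps)$,
\begin{equation}\label{out}
P=s_1+\Ot(h),\qquad y=\log(h\nu_2)+z_\infty+\tfrac12s_1^2+\Ot(h).
\end{equation}
In particular $e^y=\Ot(h)$. Hence $E_{k+1}=S\big((P,y)(-s_0)\big)+\Ot(h)$, where
\[
S=-\log(h\nu_2)-1-z_\infty=\Lambda/2+O(1).
\]
This completes the check of \eqref{good}. Finally, we expand $S$ around $(P^*,y^*)(-s_0)$. Let $E_*$ be its value there, and let $L(\cos\varphi_*,\sin\varphi_*)$ be its gradient. We have $(\xi,\eta)=\alpha(\cos\varphi,\sin\varphi)+O(\alpha^2)$, and $\alpha^2=\Ot(h)$ by \eqref{small}. This proves \eqref{return}.
\end{proof}

\subsection{Proof of Theorem~\ref{saw}}

By induction, every cycle has a good start, and $E_k=\Lambda/2+O(1)$ for $k\ge1$. Lemma~\ref{moments} and the bounds in the two stages give $a_1=\Ot(\eps)$, so
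\[
\Gb_t=m_t(1+a_1(t))+\Ex[\Gamma_tX_{t-1}]=1+hp_t+\Ot(h^2).
\]

In the first half of a cycle $k\ge1$ we have $D\asymp1$, and hence $\alpha\asymp\sqrt\Lambda$. There $(\xi,\eta)=(p,y)+\Ot(h)$, and \eqref{dev} differs from the Toda flow by $\Ot(h)$. So $\varphi$ increases, and each turn takes a time $(1+o(1))\Pi=(2+o(1))\alpha$.

A burst is a time with $p_t\ge0>p_{t+1}$. Whenever $|p_t|\le1$, the value of $|y_t|$ is large, and \eqref{pstep} gives
\begin{equation}\label{cross}
p_{t+1}-p_t\le-h/2\quad\text{if }y_t>0,\qquad p_{t+1}-p_t\ge h/2\quad\text{if }y_t<0 .
\end{equation}
Thus there is exactly one burst per turn. The half-cycle has length $hT/2$ in the variable $s$, which proves (b). Together with \eqref{phase}, this also gives
\begin{equation}\label{count}
B_k=\Psi_{s_-/2}(E_k)+\Ot(1).
\end{equation}

During the first $\tau^{1/4}$ turns, $D$ and $G$ are $1+o(1)$, and $R=o(1)$. Hence $\alpha=(1+o(1))\sqrt\Lambda$ and $e^y=(1+o(1))\nu_2\tau\rho_t$. On each turn, $P$ has extremes $\pm(1+o(1))\sqrt\Lambda$, the maximum of $e^y$ is $(1+o(1))\Lambda/2$, and the minimum of $y$ is $-(1+o(1))\Lambda/2$. By the first equation of \eqref{osc}, the average of $e^y$ between consecutive bursts is $1+o(1)$. Since a step has length $h$, these facts prove (c).

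Later in the slow stage, Lemma~\ref{avg} and $D\le1$ give $|P|\le(1+o(1))\sqrt\Lambda$. In the handover, $p=O(s_1)=o(\sqrt\Lambda)$. This proves (a). \qed

\subsection{Proof of Theorem~\ref{chaos}}

We regard each $E_k$ as a continuous function of $\rho_0\in[\tau^{-A},1/(\tau\Lambda)]$. By \eqref{first} and \eqref{out}, every cycle, including cycle $0$, starts with $E_k\ge1$ and $\eta<0$. We choose $\varphi(s_{\rm in})\in(-\pi,0)$. The amplitude never vanishes in the slow stage, by \eqref{action}. So the final angle $\varphi(-s_0)$, as a real number, is continuous in $\rho_0$.

Let $\ell=h\Lambda^{C_1}$ for a large constant $C_1$, and let
\[
\mathcal I=\big[E_*-h^{1/2}/\Lambda,\ E_*+h^{1/2}/\Lambda\big].
\]
We claim that, for any closed interval $\mathcal P$ of these initial activities and any $k\ge0$,
\begin{equation}\label{cover}
E_k(\mathcal P)\text{ has length at least }\ell\quad\Longrightarrow\quad E_{k+1}(\mathcal P)\supset\mathcal I .
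\end{equation}
Indeed, by \eqref{twist}, $\Psi_{-s_0}(E_k)$ varies by at least $\Lambda^{C_1-C}$ on $\mathcal P$. For large $C_1$ this dominates the error in \eqref{phase}, so $\varphi(-s_0)$ varies by more than $2\pi$. The cosine in \eqref{return} then takes both values $1$ and $-1$. By \eqref{small}, $E_{k+1}$ takes a value above $E_*+ch^{1/2}$ and a value below $E_*-ch^{1/2}$. This proves \eqref{cover}.

Put $\mathcal B=\Psi_{s_-/2}(\mathcal I)$. By \eqref{twist}, its length is at least $\tau^{1/4}\Lambda^{-C}$. Given $b_k\in\mathcal B$, choose a closed interval $\mathcal I_k\subset\mathcal I$ of length $\ell$ that contains $\Psi_{s_-/2}^{-1}(b_k)$.

Let $\mathcal P_0$ be the interval of initial activities in the theorem. By \eqref{first}, $E_0(\mathcal P_0)$ has length at least $\ell$ if the constant in the theorem is large enough. Suppose that $E_k(\mathcal P_k)$ has length at least $\ell$. By \eqref{cover} and continuity, some closed interval $\mathcal P_{k+1}\subset\mathcal P_k$ is mapped by $E_{k+1}$ onto $\mathcal I_{k+1}$. The nested intervals $\mathcal P_k$ have a common point $\rho_0$. For this point, $E_k\in\mathcal I_k$ for all $k\ge1$. Equations \eqref{count} and \eqref{twist} then give $|B_k-b_k|\le\Lambda^C$.

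It remains to bound the entropy. In the first half of every cycle $k\ge1$, we have $\rho_{t-1}=\eps e^yM_1/M_2\ge\tau^{-C}$. So there is $\delta=\delta(\tau)>0$ such that changing the activities by less than $\delta$ changes each $p_t=h^{-1}\log(\rho_t/\rho_{t-1})$ by less than $h/8$. By \eqref{cross}, such a change alters $B_k$ by at most $2$, one for each end of the window.

Choose $\tau^{1/4-o(1)}$ points of $\mathcal B$ that are more than $2\Lambda^C+2$ apart. Different words of length $k$ in these points are realized by activity sequences that are at least $\delta$ apart before time $t_{k+1}$. Therefore
\[
\mathsf h_{\rm top}\ge\frac{(1/4-o(1))\Lambda}{T}=\frac{1/4-o(1)}{\tau}.
\]
\qed

\section{Discussion}

The stability calculation of \cite{K19} is correct for the two-dimensional map. That map replaces $\Ex[\Gamma X]$ by $\Ex\Gamma\,\Ex X$, as if the loss caused by a spike were shared by all neurons. In the network, the neuron that fires has its own gain divided by $\tau$. The gain distribution then splits into generations, and the handover between them has no counterpart in the map. Under assumption \eqref{init}, Theorem~\ref{saw} shows that the prediction of a quiet infinite network fails for large $\tau$. This is so even when all gains start at $\Gamma^*$ and the activity starts at $\rho^*$.

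The exponents have a simple origin. At the handover the activity is about $\tau^{-3/2}$, and it must grow to about $\tau^{-1}$ before it can depress the new generation. Meanwhile the gain overshoots by $\sqrt{\log\tau/\tau}$, whatever the law $\nu$. Damping reduces the oscillation by a factor of about $\tau^{-1/4}$ before the next handover, so its phase modulates the next energy by about that amount. A cycle contains about $\tau^{1/2}$ oscillations, whose frequency depends on the energy. The modulation is therefore converted into about $\tau^{1/4}$ turns.

The results transfer to large finite networks over any fixed number of cycles. Fix a large $\tau$ and initial data satisfying \eqref{init}. By Eq.~\eqref{lln} and the robustness of $B_k$ proved above, with probability tending to one as $N\to\infty$, the network shows the same sawtooth, and each of its burst counts is within $2$ of the limiting one. Each early burst of a cycle involves a positive fraction of the neurons. These bursts are the infinite-size analogue of the Dragon-kings of \cite{CBK}, although the activity between them never reaches zero.

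The theorems have three limitations. First, they are asymptotic in $\tau$, and we have not estimated $\tau_0$. Second, the chaos is topological. We do not prove that a typical orbit has a positive Lyapunov exponent, and regular attractors may coexist with the chaotic orbits.

Third, assumption \eqref{init} matters. It excludes gains spread over a range comparable to $\tau$. It also excludes the uniform law on $[0,1]$ used in the simulations of \cite{CBK}. We expect, without proof, that enough neurons with very small gains make the handover gradual. For such initial states, finite-size noise may well remain the source of the fast oscillations.

\section{Materials and Methods}

No numerical computation is used. Equation~\eqref{lattice} has a classical analogue in populations of cells that grow exponentially and divide into equal halves. There it produces cyclic behavior in a linear equation \cite{Bell,BDG}. The Toda oscillator is a known approximation for spiking lasers \cite{OP}, and Lemma~\ref{avg} is a quantitative form of first-order averaging.

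The creation of chaos by kicks, shear and damping goes back to Zaslavsky \cite{Z}, and was developed rigorously for externally forced systems by Wang and Young \cite{WY}. Here the network supplies its own kicks. The covering argument is in the spirit of topological horseshoes \cite{KY}. The Laplace transform method for the period in the Appendix follows Rothe \cite{Rothe}.

\section{Conclusion}

For slow recovery and the near-critical initial states \eqref{init}, the infinite network with one-parameter dynamic gains never settles. It stays within $(1+o(1))\sqrt{\log\tau/\tau}$ of the critical gain after its first cycle, produces system-size bursts forever, and has positive topological entropy. Irregular sawtooth oscillations near criticality therefore need not come from finite-size noise. It remains to determine whether typical orbits are chaotic, and how much of the mechanism survives when the recovery times differ between neurons.

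\appendix
\section{The Toda oscillator}

Consider $\xi'=1-e^\eta$, $\eta'=\xi$. The formula $Y=\operatorname{sign}(\eta)\sqrt{2(e^\eta-1-\eta)}$ defines a smooth diffeomorphism of $\mathbb R$. Put
\[
f(Y)=\frac{d\eta}{dY}=\frac{Y}{e^\eta-1}>0 .
\]
Then $f(0)=1$, $f(Y)=|Y|+o(1)$ as $Y\to-\infty$, and $f(Y)\sim2/Y$ as $Y\to+\infty$. Also $f'=(f-f^3)/Y-f^2$. So $f$, $1/f$ and each of their derivatives grow at most polynomially.

Write $\xi=\alpha\cos\varphi$ and $Y=\alpha\sin\varphi$. The energy is $E=\alpha^2/2$, and the flow is $\alpha'=0$, $\varphi'=1/f(\alpha\sin\varphi)$. Hence
\[
\Pi(E)=\int_0^{2\pi}f(\alpha\sin\varphi)\,d\varphi=2\alpha+O(1),\qquad\Pi(0)=2\pi,\qquad J(E)=\int_0^E\Pi .
\]
The period is smooth and even in $\alpha$, so $\Pi'(E)$ is continuous and polynomially bounded on $[0,\infty)$.

\emph{Monotonicity of the period.} Binet's formula \cite[\S12.31]{WW} states that, for $v>0$,
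\[
\int_0^\infty w^{v-1}e^{-w}dw=\sqrt{2\pi}\,v^{v-1/2}e^{-v}e^{\hat\kappa(v)},\qquad
\kappa(E)=\frac1E\Big(\frac12-\frac1E+\frac1{e^E-1}\Big),
\]
where $\hat\kappa$ is the Laplace transform of $\kappa$. The function $\kappa$ is positive, tends to $1/12$ at zero, and is asymptotic to $1/(2E)$ at infinity. The substitution $w=ve^\eta$ gives
\[
\int_0^\infty e^{-vE}\Pi(E)\,dE=\iint e^{-v\En(\xi,\eta)}\,d\xi\,d\eta=\frac{2\pi}{v}\,e^{\hat\kappa(v)} .
\]
Thus $\Pi'$ has Laplace transform $2\pi(e^{\hat\kappa}-1)$, and
\[
\Pi'(E)=2\pi\sum_{n\ge1}\frac{\kappa^{*n}(E)}{n!}\ge2\pi\kappa(E)\ge\frac{c}{1+E}.
\]

\emph{The functions used in averaging.} The time average of $K=\Pi\,(e^\eta-1)^2/J$ over an orbit is one. Indeed, by Green's formula,
\[
\oint(e^\eta-1)^2\,ds=-\oint(e^\eta-1)\,d\xi=\iint_{\En\le E}e^\eta\,d\xi\,d\eta=J(E).
\]
The last equality holds because $e^\eta-1=\partial_\eta\En$ integrates to zero on each chord with $\xi$ fixed. Define
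\[
U=\int_0^\varphi\big(K(\alpha,\psi)-1\big)f(\alpha\sin\psi)\,d\psi,\qquad
\Theta=\frac1\Pi\int_0^\varphi f(\alpha\sin\psi)\,d\psi .
\]
Along the flow, $U'=K-1$ and $\Theta'=\Omega$. Both $U$ and $\Theta-\varphi/2\pi$ are periodic in $\varphi$. Finally,
\[
K=\frac{\Pi\,\sin^2\varphi}{(J/\alpha^2)\,f(\alpha\sin\varphi)^2},
\]
and $J/\alpha^2\ge\pi$ is smooth in $\alpha\ge0$. So $K$, $U$ and $\Theta-\varphi/2\pi$ are smooth up to $\alpha=0$. They and their first derivatives in $(\alpha,\varphi)$ are bounded by a polynomial in $\alpha$.

\begin{thebibliography}{99}
\bibitem{BP} Beggs, J.M.; Plenz, D. Neuronal avalanches in neocortical circuits. \emph{J. Neurosci.} \textbf{2003}, \emph{23}, 11167--11177.
\bibitem{LHG} Levina, A.; Herrmann, J.M.; Geisel, T. Dynamical synapses causing self-organized criticality in neural networks. \emph{Nat. Phys.} \textbf{2007}, \emph{3}, 857--860.
\bibitem{Brochini} Brochini, L.; Costa, A.A.; Abadi, M.; Roque, A.C.; Stolfi, J.; Kinouchi, O. Phase transitions and self-organized criticality in networks of stochastic spiking neurons. \emph{Sci. Rep.} \textbf{2016}, \emph{6}, 35831.
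\bibitem{Bonachela} Bonachela, J.A.; de Franciscis, S.; Torres, J.J.; Mu\~noz, M.A. Self-organization without conservation: are neuronal avalanches generically critical? \emph{J. Stat. Mech.} \textbf{2010}, P02015.
\bibitem{CBK} Costa, A.A.; Brochini, L.; Kinouchi, O. Self-organized supercriticality and oscillations in networks of stochastic spiking neurons. \emph{Entropy} \textbf{2017}, \emph{19}, 399.
\bibitem{K19} Kinouchi, O.; Brochini, L.; Costa, A.A.; Campos, J.G.F.; Copelli, M. Stochastic oscillations and dragon king avalanches in self-organized quasi-critical systems. \emph{Sci. Rep.} \textbf{2019}, \emph{9}, 3874; arXiv:1803.05537.
\bibitem{KPC} Kinouchi, O.; Pazzini, R.; Copelli, M. Mechanisms of self-organized quasicriticality in neuronal network models. \emph{Front. Phys.} \textbf{2020}, \emph{8}, 583213.
\bibitem{CLS} Cormier, Q.; L\"ocherbach, E.; Schmutz, V. On large networks of integrate-and-fire neurons with short-term synaptic plasticity. arXiv:2607.16017, \textbf{2026}.
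\bibitem{Bowen} Bowen, R. Entropy for group endomorphisms and homogeneous spaces. \emph{Trans. Amer. Math. Soc.} \textbf{1971}, \emph{153}, 401--414.
\bibitem{Bell} Bell, G.I.; Anderson, E.C. Cell growth and division I. \emph{Biophys. J.} \textbf{1967}, \emph{7}, 329--351.
\bibitem{BDG} Bernard, \'E.; Doumic, M.; Gabriel, P. Cyclic asymptotic behaviour of a population reproducing by fission into two equal parts. \emph{Kinet. Relat. Models} \textbf{2019}, \emph{12}, 551--571.
\bibitem{OP} Oppo, G.L.; Politi, A. Toda potential in laser equations. \emph{Z. Phys. B} \textbf{1985}, \emph{59}, 111--115.
\bibitem{Z} Zaslavsky, G.M. The simplest case of a strange attractor. \emph{Phys. Lett. A} \textbf{1978}, \emph{69}, 145--147.
\bibitem{WY} Wang, Q.; Young, L.-S. Strange attractors in periodically-kicked limit cycles and Hopf bifurcations. \emph{Commun. Math. Phys.} \textbf{2003}, \emph{240}, 509--529.
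\bibitem{KY} Kennedy, J.; Yorke, J.A. Topological horseshoes. \emph{Trans. Amer. Math. Soc.} \textbf{2001}, \emph{353}, 2513--2530.
\bibitem{Rothe} Rothe, F. The periods of the Volterra--Lotka system. \emph{J. Reine Angew. Math.} \textbf{1985}, \emph{355}, 129--138.
\bibitem{WW} Whittaker, E.T.; Watson, G.N. \emph{A Course of Modern Analysis}, 4th ed.; Cambridge University Press, 1927.
\end{thebibliography}

\end{document}
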